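# A Short Proof of Zero-Error Epsilon-Trajectory Tracking for Forward-Facing Vehicles on References of Infinite Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ferrin, Droge and Christensen steer a point at distance $\epsilon$ ahead of a wheeled vehicle along a correspondingly shifted reference. Their main theorem asserts that the vehicle then converges to the reference itself. As printed, the theorem is false: it omits a heading condition that their proof uses, and a condition that the reference keeps moving. This paper proves convergence whenever the reference has infinite length and the heading eventually stays within $\pi/2$ of the direction of the shifted reference. The proof consists of one inner product and one integration. For a unicycle and a reference of bounded curvature, the same identity shows that the two conditions are sharp. If the length is infinite, the heading condition is necessary for convergence and, for each initial state of the control point, holds for all initial headings but one. If the length is finite, at most one of these headings leads to convergence.

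**Keywords:** nonholonomic systems, trajectory tracking, feedback linearization, internal dynamics, mobile robots.

## 1 Introduction

A wheeled vehicle cannot slide sideways, but a point at distance $\epsilon$ ahead of its axle can be accelerated in any direction. That point can therefore be steered along a trajectory by linear feedback, e.g. [10], at the price of leaving the axle a distance $\epsilon$ from the target. Ferrin, Droge and Christensen [2] remove the offset by moving the target a distance $\epsilon$ along the tangent of the reference. Their main result, [2, Theorem 1], states that tracking this $\epsilon$-trajectory brings the vehicle to the original reference.

The difficulty is the heading, which the linear feedback does not regulate. Yun and Yamamoto [13] showed that these internal dynamics are unstable in reverse motion. Wang and Xu [12] gave sufficient conditions under which tracking by such a point yields tracking of the full state, and Pereira et al. [11] studied the related convergence of virtual trailers hitched to a leader.

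The argument in [2] has four steps. It invokes LaSalle's principle to discard the transient of the control point, models the remaining motion by two trailers, differentiates the squared heading error, and determines the sign of the derivative in an appendix. Two conditions are missing from the statement. The first, that the vehicle faces within $\pi/2$ of the direction of the $\epsilon$-trajectory, does appear in the proof and conclusion of [2]. The second, that the reference travels far enough, arises because the closed loop is time-varying, so that a decreasing error need not tend to zero. Without either condition there are counterexamples.

The main contribution of this paper is a short proof of the theorem when the heading condition eventually holds and the reference has infinite length. The four steps are replaced by one identity for the distance between two unit heading vectors. The identity is linear in the squared distance and is exact during the transient, so no invariance principle, trailer model or sign analysis is needed. No bound on speed or curvature is imposed. A second contribution, which the proof does not use, is to determine how many initial headings of a unicycle converge when the reference has bounded curvature.

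The ingredients have precedents. One minus the cosine of the heading error is a familiar Lyapunov term [7]. The unforced form of the identity, equation (10) below, is the two-point version of the contraction formula of Levi and Tabachnikov for bicycle tracks [8, Theorem 3.5], and can also be obtained from their calculation and Foote's theorem that the bicycle flow is Möbius [3]. The same differentiation of a chord underlies the conserved cross-ratios of synchronization models on spheres [6, 9]. The step taken here is to keep the error of the control point in the identity as an integrable forcing term. None of these results is assumed.

Section 2 presents the model and the controller. Section 3 states and proves the theorem. Section 4 shows that the added assumptions are needed and treats references of bounded curvature. Section 5 concludes.

## 2 Preliminaries

This section fixes the vehicle model and derives the one property of the controller that is needed.

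### 2.1 Kinematic Model

Let $x\in\mathbb R^2$ be the position of the vehicle and $\psi$ its heading, and write

$$h=(\cos\psi,\sin\psi),\qquad n=(-\sin\psi,\cos\psi).$$

The unicycle model with inputs $a$ and $\alpha$ is

$$\dot x=vh,\qquad \dot\psi=\omega,\qquad \dot v=a,\qquad \dot\omega=\alpha. \tag{1}$$

Another vehicle is covered as long as its inputs can be mapped algebraically to those of (1). For the Ackermann bicycle with wheelbase $L$ and steering angle $\phi$, the map comes from differentiating $\omega=(v/L)\tan\phi$, and it is defined while $v\ne0$.

### 2.2 Tracking Method

Fix $\epsilon>0$. The $\epsilon$-point and its velocity are

$$q_\epsilon=x+\epsilon h,\qquad \dot q_\epsilon=vh+\epsilon\omega n. \tag{2}$$

Given a target $q_{\epsilon r}(t)$, let $z=q_\epsilon-q_{\epsilon r}$. Choose a constant gain $K\in\mathbb R^{2\times4}$ for which the linear system

$$\ddot z=-K\begin{bmatrix}z\\ \dot z\end{bmatrix} \tag{3}$$

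has all its eigenvalues in the open left half-plane. Written in components, the control law of [2, 10] with constant $\epsilon$ is

$$a=h\cdot u+\epsilon\omega^2,\qquad \alpha=\frac{n\cdot u-v\omega}{\epsilon},\qquad u=\ddot q_{\epsilon r}-K\begin{bmatrix}z\\ \dot z\end{bmatrix}. \tag{4}$$

(The matrix displayed in [2, (8)] is the transpose of the intended inverse, which is the one used here.)

**Lemma 1.** *Under (1) and (4), $z$ satisfies (3). In particular, $z\to0$ and $\int_0^\infty\|\dot z\|\,dt<\infty$.*

*Proof.* Differentiating (2) gives $\ddot q_\epsilon=(a-\epsilon\omega^2)h+(v\omega+\epsilon\alpha)n=u$. This is (3), whose solutions decay exponentially together with their derivatives. ∎

The law (4) presupposes that $\ddot q_{\epsilon r}$ exists. It suffices that $\dot q_{\epsilon r}$ be locally absolutely continuous, with the inputs defined almost everywhere. For a target that is only $C^1$, the law is understood as imposing (3). The proofs below cover both cases.

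## 3 Zero-Error $\epsilon$-Trajectory Tracking

This section defines the target of the $\epsilon$-point and then proves that the vehicle converges to the reference.

### 3.1 The $\epsilon$-Trajectory

Let $x_r\in C^2$ be a reference with speed $v_r=\|\dot x_r\|>0$. Let $\psi_r$ be the direction of $\dot x_r$, let $\omega_r=\dot\psi_r$, and define $h_r,n_r$ from $\psi_r$ as above, so that $\dot x_r=v_rh_r$. The $\epsilon$-trajectory and its velocity are

$$q_{\epsilon r}=x_r+\epsilon h_r,\qquad \dot q_{\epsilon r}=v_rh_r+\epsilon\omega_rn_r. \tag{5}$$

Its speed and direction are denoted by $v_{\epsilon r}$ and $\psi_{\epsilon r}$. Angles are compared modulo $2\pi$, so $|\psi_{\epsilon r}-\psi|\le\pi/2$ means exactly that $h\cdot\dot q_{\epsilon r}\ge0$. Table 1 collects the notation.

**Table 1.** Notation used in the proof.

| Variable | Description |
|---|---|
| $x,\ x_r$ | Positions of the vehicle and the reference |
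| $h,\ h_r$ | Their unit heading vectors |
| $v,\ v_r$ | Their signed speeds |
| $q_\epsilon,\ q_{\epsilon r}$ | The points at distance $\epsilon$ ahead of them |
| $z$ | The error $q_\epsilon-q_{\epsilon r}$ |

### 3.2 Convergence of Zero-Error $\epsilon$-Trajectory Tracking

The idea is that the squared distance between $h$ and $h_r$ decays at the rate $(v+v_r)/\epsilon$, apart from a forcing term of size $\|\dot z\|$. Forward travel by the reference therefore removes the error, unless the vehicle cancels it by reversing. Assumptions i)–v) below are those of [2, Theorem 1], and vi) and vii) are the two missing conditions.

**Theorem 1.** *Let $x_r$ be a reference defined for $t\ge0$. Then $x-x_r\to0$ and $h-h_r\to0$ as $t\to\infty$, provided that:*

*i) $x_r\in C^2$;*

*ii) $v_r>0$;*

*iii) $q_{\epsilon r}$ is given by (5);*

*iv) the vehicle dynamics are mapped algebraically to (1);*

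*v) the control law (4) is applied with target $q_{\epsilon r}$;*

*vi) the length $s(t)=\int_0^tv_r\,d\tau$ tends to infinity;*

*vii) there is a $T\ge0$ such that $|\psi_{\epsilon r}-\psi|\le\pi/2$ for all $t\ge T$.*

*Proof.* Let $d=h-h_r$ and $V=\frac12\|d\|^2=1-h\cdot h_r$, so that $d\cdot h=V$ and $d\cdot h_r=-V$. Differentiating $z=x-x_r+\epsilon d$ gives $\dot z=vh-v_rh_r+\epsilon\dot d$. The inner product with $d$ is

$$\epsilon\dot V+(v+v_r)V=d\cdot\dot z. \tag{6}$$

For $t\ge T$, (2) and vii) give $v=h\cdot\dot q_{\epsilon r}+h\cdot\dot z\ge-\|\dot z\|$. Since $\|d\|\le2$ and $V\le2$,

$$\epsilon\dot V+v_rV\le4\|\dot z\|. \tag{7}$$

Multiplying by $e^{s/\epsilon}$ and integrating yields

$$V(t)\le 2e^{-(s(t)-s(T))/\epsilon}+\frac4\epsilon\int_T^te^{-(s(t)-s(\tau))/\epsilon}\,\|\dot z(\tau)\|\,d\tau. \tag{8}$$

As $s(t)\to\infty$ and $\|\dot z\|$ is integrable, the right side tends to zero by dominated convergence. Hence $d\to0$ and $x-x_r=z-\epsilon d\to0$. ∎

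Assumption vii) was used only to obtain $v\ge-\|\dot z\|$, which gives the following corollary.

**Corollary 1.** *Under i)–vi), the conclusion of Theorem 1 also holds if $v\ge0$ for all large $t$.*

In particular, an Ackermann bicycle that starts forward needs no heading condition if its input map remains defined, as iv) requires, because $v$ then never vanishes.

## 4 Sharpness of the Assumptions

This section shows that neither vi) nor vii) can be omitted, and then determines what they exclude when the curvature is bounded. The vehicle is the unicycle (1), and i)–v) are assumed throughout. A solution is said to *converge* if $x-x_r\to0$. Since $z\to0$, this is equivalent to $V\to0$.

By (2), $(q_\epsilon,\dot q_\epsilon,\psi)$ are global coordinates for the state. The initial values of $q_\epsilon$ and $\dot q_\epsilon$ determine $q_\epsilon(t)$ through (3), and the heading then solves

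$$\epsilon\dot\psi=n\cdot\dot q_\epsilon(t). \tag{9}$$

The right side is bounded and Lipschitz in $\psi$ on bounded time intervals, so solutions are unique and exist for all $t\ge0$.

### 4.1 Counterexamples

**Example 1 (without vii).** Let $x_r=(t,0)$, $x=(t+2\epsilon,0)$, $\psi=\pi$, $v=-1$ and $\omega=0$. Then $z\equiv0$ and (4) gives $a=\alpha=0$, so this is a closed-loop solution. Assumptions i)–vi) hold, but $\|x-x_r\|=2\epsilon$ for all time.

**Example 2 (without vi).** Let $x_r=(1-e^{-t},0)$, $z\equiv0$ and $0<\psi(0)<\pi/2$. Equation (9) reads $\epsilon\dot\psi=-e^{-t}\sin\psi$, so

$$\tan\frac{\psi(t)}2=e^{-(1-e^{-t})/\epsilon}\tan\frac{\psi(0)}2 .$$

The heading error decreases strictly to a positive limit. Thus vii) holds with $T=0$, but the solution does not converge.

Appendix B shows that it is also not enough to impose the heading condition at $t=0$ alone.

### 4.2 References of Bounded Curvature

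The trajectories planned in [2] follow continuous curvature paths [5] with a prescribed maximum curvature. For references with such a bound, (6) describes convergence with no heading assumption.

The derivation of (6) used only that each position moves along its unit heading vector. It therefore applies to two solutions with the same $\epsilon$-point $q_\epsilon(t)$. Their forcing term vanishes, so their headings $h_1,h_2$ and speeds $v_1,v_2$ satisfy

$$\|h_1(t)-h_2(t)\|^2=\|h_1(0)-h_2(0)\|^2\exp\Big(-\frac1\epsilon\int_0^t(v_1+v_2)\,d\tau\Big). \tag{10}$$

**Theorem 2.** *Assume i)–v) for the unicycle, and let $|\omega_r|\le\kappa v_r$ for some constant $\kappa$. Fix $q_\epsilon(0)$ and $\dot q_\epsilon(0)$.*

*a) If the reference has infinite length, a solution converges if and only if it satisfies vii). Exactly one initial heading fails to converge.*

*b) If the reference has finite length, at most one initial heading converges.*

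*Proof.* By (5), $v_{\epsilon r}\le Cv_r$ with $C=\sqrt{1+\epsilon^2\kappa^2}$.

a) Put $\delta=1/(4C^2)$. Whenever $V\le2\delta$,

$$h\cdot\dot q_{\epsilon r}=v_r+d\cdot\dot q_{\epsilon r}\ge v_r\big(1-C\sqrt{2V}\big)\ge0,$$

so the heading condition and (7) hold at that instant. Convergence therefore implies vii), and Theorem 1 is the converse.

The function $z$ does not depend on the initial heading. Choose $T$ with $4\int_T^\infty\|\dot z\|\,dt<\epsilon\delta$. If $V(t_0)<\delta$ for some $t_0\ge T$, then (7) keeps $V$ below $2\delta$ from $t_0$ onward, and the solution converges by Theorem 1. Hence a solution fails to converge exactly when $V\ge\delta$ on $[T,\infty)$.

For such a solution, dividing (6) by $V$ gives

$$v+v_r=\frac{d\cdot\dot z}{V}-\epsilon\frac{d}{dt}\log V ,$$

so $\int_T^t(v+v_r)\,d\tau$ is bounded and $\int_0^tv\,d\tau\to-\infty$. Two such solutions with different initial headings would make the right side of (10) unbounded, while the left side is at most $4$. So at most one heading fails.

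For $k=1,2,\dots$, let $F_k$ be the set of initial headings for which $V\ge\delta$ on $[T,T+k]$. These are nested closed subsets of the circle. To see that $F_k$ is nonempty, solve (9) backward from $h=-h_r$ at time $T+k$. This solution has $V(T+k)=2>2\delta$, so $V$ cannot have been below $\delta$ on $[T,T+k]$. By compactness the $F_k$ have a common point, and that heading fails.

b) Every solution has $|v|\le\|\dot q_\epsilon\|\le v_{\epsilon r}+\|\dot z\|$, which is integrable. By (10), two different initial headings remain a positive distance apart, so they cannot both approach $h_r$. ∎

By Fubini's theorem, a unicycle thus converges from almost every initial state when the reference has bounded curvature and infinite length. Unbounded curvature is treated in the appendices.

## 5 Conclusion

The convergence theorem of [2] has been proved from the single identity (6), for references of infinite length and motions that eventually face within $\pi/2$ of the direction of the $\epsilon$-trajectory. The identity treats the transient and the limiting motion together and gives the explicit estimate (8). The theorem is false if either condition is omitted. For a unicycle on a reference of bounded curvature and infinite length, the heading condition is equivalent to convergence and excludes one initial heading for each initial state of the $\epsilon$-point.

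## Appendix A: References of Finite Length

This appendix settles the references that vi) leaves out, with no bound on curvature. The proof of Theorem 2 b) used only $\int_0^\infty v_{\epsilon r}\,dt<\infty$. So whenever the $\epsilon$-trajectory has finite length, at most one heading converges for each initial state of the $\epsilon$-point. In the remaining case the reference has finite length but infinite total turning, and the theorem still holds.

**Proposition 1.** *Theorem 1 remains true with vi) replaced by $\int_0^\infty v_{\epsilon r}\,dt=\infty$.*

*Proof.* Let $t\ge T$, $g=\dot q_{\epsilon r}$ and $m=(h+h_r)\cdot g$. Since $h\cdot g\ge0$ and $h_r\cdot g=v_r>0$, we have $h\ne-h_r$, so $\theta=\psi-\psi_r$ can be taken in $(-\pi,\pi)$. In the basis $h_r,n_r$ one checks that

$$n-n_r=-\tan\tfrac\theta2\,(h+h_r),\qquad g\sin\theta=(h\cdot g)\,n_r-(h_r\cdot g)\,n .$$

With (5) and (9), the first identity gives $\epsilon\dot\theta=-m\tan\frac\theta2+n\cdot\dot z$. The second gives $m\ge v_{\epsilon r}|\sin\theta|$. Therefore

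$$\frac{d}{dt}\Big(\frac\epsilon2\theta^2+\pi\int_t^\infty\|\dot z\|\,d\tau\Big)\le-v_{\epsilon r}\,|\theta|\,(1-\cos\theta).$$

The quantity being differentiated is nonnegative and nonincreasing. Hence $|\theta|$ has a limit in $[0,\pi]$ and the right side is integrable. As $v_{\epsilon r}$ is not integrable, the limit is zero. Thus $d\to0$ and $x-x_r=z-\epsilon d\to0$. ∎

## Appendix B: Two Further Counterexamples

This appendix uses the half-angle substitution familiar from the bicycle equation [1, 4]. Take a unicycle with $\epsilon=v_r=1$ and $z\equiv0$. By (5) and (9), $\theta=\psi-\psi_r$ satisfies

$$\dot\theta=-\sin\theta-\omega_r(1-\cos\theta).$$

For every solution other than the reference itself, $w=\cot(\theta/2)$ satisfies $\dot w=w+\omega_r$, and $V=2/(1+w^2)$. Given a smooth function $f$, choose a unit-speed reference with $\omega_r=\dot f-f$. These solutions are then $w=f+ce^t$ with $c\in\mathbb R$.

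*An initial heading condition does not suffice.* Take $f=1+2\sin t$ and $c=0$. The curvature is bounded and the length is infinite. At $t=0$ one has $\theta=\pi/2$ and $\omega_r=1$, so $|\psi_{\epsilon r}-\psi|=\pi/4$. Nevertheless $V\ge1/5$ for all time.

*The count in Theorem 2 a) fails without the curvature bound.* Take $f=e^{2t}\sin t$. For every $c$, the function $w$ has arbitrarily large zeros, at which $V=2$. Among the solutions with $z\equiv0$, only the reference itself converges.
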